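\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\Psucc}{P_{\mathrm{succ}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\ee}{\mathrm{e}}

\title{Matching Bounds for the Sum-of-Squares Hierarchy\\ for Binary Quantum Channel Coding at Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

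\begin{document}
\maketitle

\begin{abstract}
The sum-of-squares hierarchy of Ta and Tran bounds the one-shot error probability of a quantum channel from below, with additive loss $O(d^2/L^2)$ at level $L$ and input dimension $d$. This guarantee is empty when the error is smaller than the loss. For two messages, we determine the worst-case behavior in that regime, up to constants in the level and in the exponent. Let $\delta$ be twice the optimal error probability, and put $\theta=L^2\delta/d^2$. For every large $d$ and small $\delta$, we construct a channel on which the certified fraction of the error is zero up to level $\Omega(d)$ and is at most $(C\theta)^{cd}$ at every level. Conversely, for $L\ge17d$, the certified fraction is at least $(c\min\{1,\theta\})^{6d}$ on every channel, whatever its output dimension. It follows that, for any fixed number of messages, large $d$, and unrestricted output dimension, the worst-case additive error of the hierarchy is $\Theta(\min\{1,d^2/L^2\})$.
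\end{abstract}

\section{Introduction}

A converse bound in channel coding certifies that every code errs with at least a certain probability. When the channel is reliable this probability is small, and a converse is informative only if it is accurate on the scale of the error itself.

Let $\Psucc(\Phi,k)$ be the optimal probability of sending one of $k$ equiprobable messages through one unassisted use of a quantum channel $\Phi$ with input dimension $d$. Even deciding whether $\Psucc(\Phi,2)=1$ is NP-hard \cite{DFKR25}. Ta and Tran \cite{TT26} introduced a sum-of-squares (SOS) hierarchy of semidefinite upper bounds $U_L(\Phi,k)\le1$ and proved that
\begin{equation}
0\le U_L(\Phi,k)-\Psucc(\Phi,k)\le 4c_1\frac{d^2}{L^2}\Bigl(\Psucc(\Phi,k)-\frac1k\Bigr)
\label{eq:TT}
\end{equation}
for an absolute constant $c_1$. The hierarchy is exact at both endpoints $\Psucc=1/k$ and $\Psucc=1$. Near the first endpoint, \eqref{eq:TT} is a relative error bound. We ask how much can be proved near the second.

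For two messages, write
\[
\delta(\Phi):=2\bigl(1-\Psucc(\Phi,2)\bigr),\qquad
\delta_L(\Phi):=2\bigl(1-U_L(\Phi,2)\bigr),\qquad
\theta:=\frac{L^2\delta(\Phi)}{d^2}.
\]
Then $0\le\delta_L\le\delta$, and $1-\delta$ is the trace-norm contraction coefficient of $\Phi$. Inequality \eqref{eq:TT} gives $\delta_L\ge(1-4c_1/\theta)\delta$, which says nothing for small $\theta$.

\paragraph{Our approach and main results.}
We first construct channels that limit any improvement of \eqref{eq:TT}. There are absolute constants $c,C>0$ such that, for all large $d$ and all $\delta>0$ below an absolute constant, some channel with input dimension $d$ and $\delta(\Phi)=\delta$ satisfies
\begin{equation}
\delta_L(\Phi)=0\quad(L\le cd),\qquad\qquad
\delta_L(\Phi)\le(C\theta)^{cd}\,\delta\quad(L\ge1).
\label{eq:intro-limit}
\end{equation}
The same channel serves at all levels. Its output dimension is $2^{O(d)}$ in general, and $O(d)$ when $\delta$ is below a constant multiple of $1/d$ (Theorem~\ref{thm:limit}).

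We then show that no channel behaves substantially worse. Every channel with $d\ge2$ satisfies
\begin{equation}
\delta_L(\Phi)\ge\bigl(c\min\{1,\theta\}\bigr)^{6d}\,\delta(\Phi)\qquad(L\ge17d),
\label{eq:intro-guarantee}
\end{equation}
with no dependence on the output dimension (Theorem~\ref{thm:guarantee}). For large $d$ and small $\delta$, the worst case therefore has three regimes, with absolute constants $c,c',C'$:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Level & $L\le cd$ & $17d\le L\le c'd/\sqrt\delta$ & $L\ge C'd/\sqrt\delta$\\
\hline
Worst value of $\delta_L/\delta$ & $0$ & $(L^2\delta/d^2)^{\Theta(d)}$ & at least $1/2$, by \eqref{eq:TT}\\
\hline
\end{tabular}
\end{center}
In particular, as $\delta\to0$, a fixed level $L\ge17d$ certifies $\delta^{\Theta(d)}$ in the worst case. No bound of the form $\delta_L\ge c(d,L)\,\delta$ with $c(d,L)>0$ holds for large $d$. The examples also show that the factor $d^2/L^2$ in \eqref{eq:TT} is optimal jointly in $d$ and $L$, for fixed $k$, large $d$, and $L\ge d$ (Corollary~\ref{cor:additive}).

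The constants in the two exponents do not match, and we prove \eqref{eq:intro-guarantee} only for two messages.

\subsection{Technical overview}

\emph{Hiding a parity system in a small cap.}
The example encodes a highly unsatisfiable system of parity equations in input states at distance about $\sqrt\delta$ from a fixed state. A quantum part of the output forces the two codewords to describe nearly the same vector, and a classical part tests the equations. On a cap of radius $\sqrt\delta$, the factors of a level-$L$ certificate agree with polynomials of degree $\ell$ up to relative error $(CL\sqrt\delta/\ell)^{\ell}$. Polynomials of degree $\ell=cd$ cannot refute the parity system, so the certified value is bounded by this truncation error.

\emph{From overlap to a B\'ezout identity.}
Write the output on input $u$ as $a(u)a(u)^\dagger$, with $a$ linear. A polynomial matrix $\Gamma$ of moderate size with $\Tr[\Gamma\,a(u)^\dagger a(v)]=1$ yields an SOS lower bound on the error. We construct such identities in local holomorphic coordinates, with degree $O(d)$, from a weighted division formula. Gaussian smoothing controls the determinants in that formula without any loss from the output dimension.

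\emph{Gluing at scale $d/L$.}
A power of the Fej\'er kernel combines local identities on caps of radius about $d/L$. The cost of each identity is a power of the ratio between this radius and $\sqrt\delta$. This is why the same parameter $\theta$ appears in both bounds.

\subsection{Related work}

\emph{Convergence rates and their optimality.}
The proof of \eqref{eq:TT} builds on the kernels of Fang and Fawzi \cite{FF21}. Zeiss and Berta \cite{ZB26} show that the quadratic rate of \cite{NOP09} for PPT symmetric extensions is optimal at fixed local dimensions. Their work adapts a localization argument of Zhao and Gan \cite{ZG26}, and our gluing step is of the same kind. Optimal rates in the level for scalar polynomial optimization, with dimension-dependent constants, are announced in \cite{B+26}. These results concern additive errors of other hierarchies. Bounding the local behavior of SOS factors by extremal polynomial inequalities goes back to Stengle \cite{Ste96}; see also \cite{BS24}. We use the parity lower bounds of Grigoriev and Schoenebeck \cite{Gri01,Sch08}, which Harrow, Natarajan and Wu \cite{HNW19} transferred to separability testing. We know of no published lower bound for the hierarchy of \cite{TT26}.

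\emph{Zero error and the Nullstellensatz.}
A bit can be sent without error exactly when the bilinear equations $a(u)^\dagger a(v)=0$ have a solution in unit vectors. Nullstellensatz hierarchies decide bilinear systems of this type at a level linear in the dimension \cite{JLV22,DJL24}. Thus mere positivity of $\delta_L$ at level $O(d)$ is to be expected, and the content of \eqref{eq:intro-guarantee} is its size. For the best separable state problem with perfect completeness and gap $\varepsilon$, degree $O(\sqrt{d/\varepsilon})$ suffices \cite{JWX26}. Our division formula is due to Berndtsson \cite{Ber83}, and we derive it in Andersson's formalism \cite{And03}. Analytic estimates for B\'ezout identities go back to \cite{Sko72,BY91}. The Hilbert--Schmidt part of Lemma~\ref{lem:pointwise} is essentially a form of the harmonic-mean bound of Cheng and Liu \cite{CL26}.

\paragraph{Organization.}
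Section~\ref{sec:background} restates the hierarchy in terms of the error. Section~\ref{sec:example} constructs the channels, and Section~\ref{sec:guarantee} proves the matching guarantee. The appendices supply the parity systems and the division estimate.

\section{Background}
\label{sec:background}

\subsection{Basic notation}

We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}_p$ for Schatten norms. Inner products are linear in the second argument. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The \emph{overlap} of two positive semidefinite matrices is
\[
\ov(S,T):=\tfrac12\bigl(\Tr S+\Tr T-\norm{S-T}_1\bigr)
=\min_{0\preceq P\preceq I}\Tr\bigl[PS+(I-P)T\bigr].
\]
It is jointly concave, monotone in each argument, and additive over direct sums.

For a channel with Kraus operators $K_1,\dots,K_r$, let $a(u)$ be the matrix with columns $K_1u,\dots,K_ru$. Then $\Phi(uu^\dagger)=a(u)a(u)^\dagger$ and $\norm{a(u)}_2=|u|$.

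\subsection{Problem statement}

Let $\cX$ be the set of pairs $(u,v)$ of unit vectors in $\C^d$, and put $\sigma_1=\Phi(uu^\dagger)$ and $\sigma_2=\Phi(vv^\dagger)$. By the Holevo--Helstrom theorem,
\[
\delta(\Phi)=\min_{\cX}\ov(\sigma_1,\sigma_2).
\]
Polynomials on $\cX$ are polynomials in the real and imaginary parts of $u$ and $v$. Their \emph{block degree} is the larger of their degrees in $u$ and in $v$. Let $\Sigma_L$ consist of the scalar or matrix functions on $\cX$ of the form $RR^\dagger$, where $R$ is a rectangular matrix polynomial of block degree at most $L$. Equality on $\cX$ is the same as congruence modulo the sphere equations \cite[Lemma B.2]{TT26}.

By definition, $U_L(\Phi,k)$ is the infimum of those $\gamma$ for which some Hermitian $Y$ satisfies $Y-\sigma_i/k\in\Sigma_L$ for all $i\le k$ and $\gamma-\Tr Y\in\Sigma_L$, where the cones are taken on a product of $k$ spheres. For $k=2$, the substitution $X=\sigma_1+\sigma_2-2Y$, $\beta=2-2\gamma$ gives
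\begin{equation}
\delta_L(\Phi)=\sup\bigl\{\beta:\ \sigma_1-X\in\Sigma_L,\ \ \sigma_2-X\in\Sigma_L,\ \ \Tr X-\beta\in\Sigma_L\ \text{ for some }X\bigr\}.
\label{eq:program}
\end{equation}

\subsection{Parity systems}

A \emph{clause} $(i,j,l;b)$ is an equation $\xi_i\xi_j\xi_l=b$ in $\xi\in\{\pm1\}^n$, with distinct indices and $b\in\{\pm1\}$. Appendix~\ref{app:xor} derives the following from \cite{Gri01,Sch08}.

\begin{lemma}
\label{lem:xor}
There is $c_0>0$ such that, for every large $n$, there is a list of at most $10n$ clauses with these properties.
\begin{enumerate}
\item[(i)] Each variable occurs in at most $1441$ clauses, and each $\xi$ violates at least $n$ clauses.
\item[(ii)] There is a linear functional $\pE$ on real functions on $\{\pm1\}^n$ with $\pE1=1$ and $\pE[\xi_i\xi_j\xi_l]=b$ for every clause. It satisfies $\pE f^2\ge0$ whenever $\deg f\le c_0n$, and $|\pE f|\le2^{n/2}\max|f|$ for all $f$.
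\end{enumerate}
\end{lemma}

\section{Channels with a small certified error}
\label{sec:example}

We turn the parity system into a channel, estimate its true error, and then bound every feasible point of \eqref{eq:program}.

\subsection{The construction}

Fix a system from Lemma~\ref{lem:xor} and a parameter $\varepsilon\in[0,1]$, and set $\tau=\sqrt{\varepsilon/n}$. Write vectors of $H=\C^{n+1}$ as $w=(w_0,w')$. We define pairs $(f_y,g_y)$ of linear forms with real coefficients. Each variable $i$ contributes the pair
\[
f_i(w)=w_i-\tau w_0,\qquad g_i(w)=w_i+\tau w_0.
\]
Each clause $(i,j,l;b)$ and each sign $s\in\{\pm1\}$ contribute the pair
\[
f_y(w)=w_i-sw_j,\qquad g_y(w)=w_l+sb\tau w_0.
\]
At $w=(1,\tau\xi)$, the clause pair with $s=\xi_i\xi_j$ has $f_y=0$. The other has $|f_y|=2\tau$, and its $|g_y|$ equals $0$ if the clause is satisfied and $2\tau$ otherwise. The occurrence bound gives, with $C_0=2884$,
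\begin{equation}
\max\Bigl\{\sum_y|f_y(w)|^2,\ \sum_y|g_y(w)|^2\Bigr\}\le C_0\bigl(\varepsilon|w_0|^2+|w'|^2\bigr).
\label{eq:frame}
\end{equation}

Next we need outputs $\Psi_1(u)$ and $\Psi_2(v)$ that are orthogonal when $u=\bar v$. We use two versions.

\smallskip\noindent
\emph{Version (a), for $\varepsilon\le1$.}
Let $W_w$ be exterior multiplication by $w$ on the exterior algebra of $H$, and set $\Pi(w)=W_wW_w^\dagger$. The anticommutation relations give $W_w^\dagger W_w=|w|^2I-\Pi(w)$. For unit $w$, the matrix $\Pi(w)$ is a projection of rank $2^n$. Put
\[
\Psi_1(u)=\frac{W_uW_u^\dagger}{3\cdot2^n},\qquad
\Psi_2(v)=\frac{W_{\bar v}^\dagger W_{\bar v}}{3\cdot2^n}.
\]

\noindent
\emph{Version (b), for $\varepsilon\le1/n$.}
With $\mathsf a_i(u)=(u_0/\sqrt n,\,u_i)^\top$ and $\mathsf b_i(v)=(v_i,\,-v_0/\sqrt n)^\top$, put
\[
\Psi_1(u)=\frac{uu^\dagger}{6n}\oplus\bigoplus_{i=1}^n\frac{\mathsf a_i\mathsf a_i^\dagger}6,\qquad
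\Psi_2(v)=\frac{|v|^2I-\bar v\bar v^\dagger}{6n}\oplus\bigoplus_{i=1}^n\frac{\mathsf b_i\mathsf b_i^\dagger}6.
\]
Up to scaling, the first blocks are the compressions of version (a) to exterior degree one.

\smallskip
In both versions $\Psi_i(w)$ has the form $RR^\dagger$ with $R$ linear in $w$. It therefore defines a completely positive map of $ww^\dagger$, and its trace is at most $|w|^2/3$. Set $\kappa=1/(3C_0)$ and
\begin{align*}
\Phi_1(uu^\dagger)&=\Psi_1(u)\oplus\bigoplus_y\kappa|f_y(u)|^2\oplus r_1(u)\oplus0,\\
\Phi_2(vv^\dagger)&=\Psi_2(v)\oplus\bigoplus_y\kappa|g_y(v)|^2\oplus0\oplus r_2(v),
\end{align*}
where the Hermitian forms $r_1,r_2$ are chosen to preserve the trace. By \eqref{eq:frame}, $r_i(w)\ge|w|^2/3$, so $\Phi_1$ and $\Phi_2$ are channels. The channel $\Phi^\varepsilon$ on $H\oplus H$ measures which summand its input lies in and then applies $\Phi_1$ or $\Phi_2$. Its output dimension is $2^{n+1}+O(n)$ in version (a) and $O(n)$ in version (b).

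\subsection{The true error}

Put $\Xi(u,w)=\sum_y\min\{|f_y(u)|^2,|g_y(w)|^2\}$.

\begin{lemma}
\label{lem:sound}
For all $u,w\in H$, we have $\Xi(u,w)+|u-w|^2\ge c\,(\varepsilon|u_0|^2+|u'|^2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:frame}, $S:=\Xi(u,u)\le2\,\Xi(u,w)+2C_0|u-w|^2$. Choose signs $\xi_i$ minimizing $|u_i-\tau\xi_iu_0|$, and put $u^*=u_0(1,\tau\xi)$. The variable pairs give $|u-u^*|^2\le S$. Since $\xi$ violates at least $n$ clauses,
\[
4\varepsilon|u_0|^2\le\Xi(u^*,u^*)\le2S+4C_0|u-u^*|^2\le CS.
\]
Finally, $|u'|^2\le2\varepsilon|u_0|^2+2|u-u^*|^2\le CS$.
\end{proof}

\begin{proposition}
\label{prop:true}
In both versions, $c_2\varepsilon\le\delta(\Phi^\varepsilon)\le\varepsilon/3$, with $c_2>0$ absolute.
\end{proposition}

\begin{proof}
The upper bound follows by using the vector $(1,0,\dots,0)$ in each summand.

For the lower bound, concavity lets us assume that each input is pure and lies in one summand. Two inputs in the same summand have overlap at least $1/3$, because of $r_1$ or $r_2$. Otherwise the overlap is
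\[
o=\ov(\Psi_1(u),\Psi_2(v))+\kappa\,\Xi(u,w),\qquad w:=\bar v.
\]
Choose the phase of $v$ so that $\mu=\ip wu\ge0$. Then $|u-w|^2=2(1-\mu)$, and
\[
uu^\dagger+ww^\dagger=(1+\mu)e_+e_+^\dagger+(1-\mu)e_-e_-^\dagger
\]
for orthonormal vectors $e_\pm$.

(a) The matrix $\Pi(u)$ is linear in $uu^\dagger$. The projections $\Pi(e_\pm)$ commute and have four joint eigenspaces of dimension $2^{n-1}$. Hence $\Pi(u)+\Pi(w)-I$ has eigenvalues $\pm1,\pm\mu$ with these multiplicities, and
\[
\ov(\Psi_1(u),\Psi_2(v))=\frac{1-\mu}6=\frac{|u-w|^2}{12}.
\]
Lemma~\ref{lem:sound} gives $o\ge c\varepsilon$.

(b) Since $\varepsilon\le1/n$, we may assume that $o\le\eta/n$ for a sufficiently small absolute constant $\eta$. The first blocks have overlap $(1-\mu)/(6n)$, so $|u-w|^2\le12\eta$. Lemma~\ref{lem:sound} then gives $|u'|^2\le C\eta$, and hence $|u_0|,|w_0|\ge1/2$.

Put $\tilde u=u/u_0$, $\tilde w=w/w_0$, and $\Delta_i=|\tilde u_i-\tilde w_i|$. The $i$th variable pair contributes at most $\eta/n$ to $o$, and $\tau\le1/n$. Thus $\min\{|\tilde u_i|,|\tilde w_i|\}\le2/\sqrt n$. It follows that
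\[
|\mathsf a_i|^2+|\mathsf b_i|^2\le C(1/n+\Delta_i^2),\qquad
|\ip{\mathsf a_i}{\mathsf b_i}|^2=\frac{|u_0w_0|^2\Delta_i^2}{n}\ge\frac{\Delta_i^2}{16n}.
\]
For any two vectors, with $T=|\mathsf a|^2+|\mathsf b|^2>0$,
\[
\ov(\mathsf a\mathsf a^\dagger,\mathsf b\mathsf b^\dagger)=\tfrac12\Bigl(T-\sqrt{T^2-4|\ip{\mathsf a}{\mathsf b}|^2}\Bigr)\ge|\ip{\mathsf a}{\mathsf b}|^2/T.
\]
Therefore $\sum_i\Delta_i^2/(1+n\Delta_i^2)\le Co\le C\eta/n$. For small $\eta$ this forces $n\Delta_i^2\le1$ for all $i$, and then $|\tilde u-\tilde w|^2\le Co$. Also $\Xi(\tilde u,\tilde w)\le4\,\Xi(u,w)\le Co$. Applying Lemma~\ref{lem:sound} to $(\tilde u,\tilde w)$ gives $o\ge c\varepsilon$.
\end{proof}

\subsection{The certified error}

Set $\ell=\lfloor c_0n\rfloor-2$, with $n$ large enough that $\ell\ge1$.

\begin{proposition}
\label{prop:certified}
Let $\varepsilon>0$ and $\lambda=4L\sqrt\varepsilon/\ell$. In both versions, $\delta_L(\Phi^\varepsilon)=0$ if $4L\le\ell$, and
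\[
\delta_L(\Phi^\varepsilon)\le28\cdot2^{n/2}\,\varepsilon\,(\ee\lambda)^\ell\qquad\text{if }\ee\lambda\le1.
\]
\end{proposition}

\begin{proof}
Let $(\beta,X)$ be feasible for \eqref{eq:program}, with $\beta\ge0$. Write $\sigma_i-X=R_iR_i^\dagger$ and $\Tr X-\beta=|R_0|^2$. Restrict the two inputs to $(w,0)$ and $(0,w)$, where
\[
w=\bigl(\cos\vartheta,\ \sin\vartheta\cdot\xi/\sqrt n\bigr),\qquad\vartheta\in\mathbb R,\quad\xi\in\{\pm1\}^n.
\]
The factors $R_0,R_1,R_2$ become polynomials of degree at most $2L$ in $w$.

\smallskip\noindent\emph{A decoder of low degree.}
Let $P_0=I-\Pi(w)$ in version (a), and $P_0=(I-ww^\top)\oplus\bigoplus_in\,\mathsf b_i(w)\mathsf b_i(w)^\top$ in version (b). Our vectors $w$ are real and satisfy $|\mathsf b_i(w)|^2=1/n$. Thus $P_0$ is a projection with $P_0\Psi_1(w)=0$ and $(I-P_0)\Psi_2(w)=0$.

Put $\chi_i=(1+\xi_i)/2$ for variable pairs and $\chi_y=(1+s\xi_i\xi_j)/2$ for clause pairs. The projection $P=P_0\oplus\bigoplus_y\chi_y\oplus0\oplus1$ satisfies
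\[
F_\xi(\vartheta):=\Tr\bigl[P\sigma_1+(I-P)\sigma_2\bigr]
=\kappa\sum_y\bigl(\chi_yf_y(w)^2+(1-\chi_y)g_y(w)^2\bigr).
\]
The certificate gives
\[
F_\xi(\vartheta)-\beta=|R_0|^2+\norm{PR_1}_2^2+\norm{(I-P)R_2}_2^2=:|S_\xi(\vartheta)|^2,
\]
where the vector $S=(R_0,PR_1,(I-P)R_2)$ is a polynomial in $(w,\xi)$ of degree at most $2L+2\le4L$ in $w$ and at most $2$ in $\xi$.

At $\vartheta_0=\arctan\sqrt\varepsilon$ we have $w=\cos\vartheta_0\,(1,\tau\xi)$. So $F_\xi(\vartheta_0)$ is a constant multiple of the number of violated clauses, which $\pE$ annihilates. Hence
\begin{equation}
\pE\,|S_\xi(\vartheta_0)|^2=-\beta.
\label{eq:negative}
\end{equation}
If $4L\le\ell$, then $S_\xi(\vartheta_0)$ has degree at most $c_0n$ in $\xi$, and \eqref{eq:negative} forces $\beta=0$.

\smallskip\noindent\emph{Truncation.}
For each $\xi$, the function $S_\xi$ is a trigonometric polynomial of degree at most $4L$. By \eqref{eq:frame}, $|S_\xi(\vartheta)|^2\le F_\xi(\vartheta)\le\varepsilon+\vartheta^2$ for real $\vartheta$. The function $S_\xi(z)\ee^{4\mathrm iLz}/(\sqrt\varepsilon-\mathrm iz)$ is bounded and holomorphic in the upper half-plane, and has norm at most one on the real axis. The Phragm\'en--Lindel\"of principle, together with the same argument in the lower half-plane, gives
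\[
|S_\xi(z)|\le(\sqrt\varepsilon+|z|)\,\ee^{4L|z|}\qquad(z\in\C).
\]
Suppose $\ee\lambda\le1$, and put $\rho=\ell/(4L)$, so that $\vartheta_0\le\sqrt\varepsilon=\lambda\rho$. By Cauchy's estimate on $|z|=\rho$, the $j$th Taylor coefficient of $S_\xi$ has norm at most $2\ee^\ell\rho^{1-j}$. The sum $T_\xi$ of the Taylor terms of order greater than $\ell$, evaluated at $\vartheta_0$, thus satisfies
\[
|T_\xi|\le2\rho\,\ee^\ell\sum_{j>\ell}\lambda^j\le4\sqrt\varepsilon\,(\ee\lambda)^\ell.
\]
Each factor $w_i$ with $i\ge1$ contributes one $\xi_i$ and at least one power of $\vartheta$. So the $j$th Taylor coefficient has degree at most $j+2$ in $\xi$, and $\pE|S_\xi(\vartheta_0)-T_\xi|^2\ge0$. Since $|S_\xi(\vartheta_0)|\le\sqrt{2\varepsilon}$,
\[
\Bigl||S_\xi(\vartheta_0)-T_\xi|^2-|S_\xi(\vartheta_0)|^2\Bigr|\le28\,\varepsilon\,(\ee\lambda)^\ell.
\]
Now \eqref{eq:negative} and the last bound of Lemma~\ref{lem:xor} prove the claim.
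\end{proof}

\begin{theorem}
\label{thm:limit}
There are absolute constants $c,C,\delta_0,d_0>0$ with the following property. For every $d\ge d_0$ and $\delta\in(0,\delta_0]$, there is a channel $\Phi$ with input dimension $d$ and $\delta(\Phi)=\delta$ such that
\[
\delta_L(\Phi)=0\quad\text{for }L\le cd,\qquad
\delta_L(\Phi)\le\delta\Bigl(\frac{CL^2\delta}{d^2}\Bigr)^{cd}\quad\text{for all }L\ge1.
\]
Its output dimension is $2^{O(d)}$, and can be taken to be $O(d)$ if $\delta\le\delta_0/d$.
\end{theorem}

\begin{proof}
Take $n=\lfloor d/2\rfloor-1$ and $\delta_0=c_2$. Use version (b) if $\delta\le\delta_0/d$, and version (a) otherwise. By continuity and Proposition~\ref{prop:true}, some admissible $\varepsilon\le\delta/c_2$ has $\delta(\Phi^\varepsilon)=\delta$. If $d$ is odd, add a one-dimensional summand whose output repeats an existing output. This leaves $\delta(\Phi)$ unchanged. It cannot increase $\delta_L$, because certificates restrict to subspaces.

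We have $\ell\ge c_3d$ for an absolute $c_3>0$. Hence $(\ee\lambda)^2\le C'\theta$ and $28\cdot2^{n/2}/c_2\le(C'')^{\ell/2}$ for absolute constants $C',C''\ge1$. Put $C=C'C''$ and $c=c_3/4$. If $C\theta\le1$, Proposition~\ref{prop:certified} gives $\delta_L\le\delta(C\theta)^{\ell/2}\le\delta(C\theta)^{cd}$. If $C\theta>1$, the bound follows from $\delta_L\le\delta$. Finally, $L\le cd$ implies $4L\le\ell$, and so $\delta_L=0$.
\end{proof}

\section{A matching guarantee}
\label{sec:guarantee}

Throughout this section, $\Phi$ is an arbitrary channel with $d\ge2$ and $\delta=\delta(\Phi)>0$. We construct a feasible point of \eqref{eq:program} from polynomial B\'ezout identities.

\subsection{B\'ezout identities}

The first lemma solves the B\'ezout equation at a single pair of inputs.

\begin{lemma}
\label{lem:pointwise}
Let $a,b$ be matrices of the same size, with $o=\ov(aa^\dagger,bb^\dagger)>0$. There is a matrix $\Gamma$ with
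\[
\Tr[\Gamma a^\dagger b]=1,\qquad
\norm{\Gamma a^\dagger}_2\le o^{-1/2},\qquad
\norm{b\Gamma}_2\le o^{-1/2},\qquad
\norm\Gamma_\infty\le o^{-1}.
\]
\end{lemma}

\begin{proof}
Let $\Pi_+$ and $\Pi_-$ be the projections onto the nonnegative and negative spectral subspaces of $aa^\dagger-bb^\dagger$. Put $a_\pm=\Pi_\pm a$ and $b_\pm=\Pi_\pm b$. Then
\[
b_+b_+^\dagger\preceq a_+a_+^\dagger,\qquad a_-a_-^\dagger\preceq b_-b_-^\dagger,\qquad a_+a_-^\dagger=b_+b_-^\dagger,\qquad o=\norm{a_-}_2^2+\norm{b_+}_2^2.
\]
The first two relations give contractions $T_1,T_2$ with $b_+=a_+T_1$ and $a_-^\dagger=T_2b_-^\dagger$. Let $P$ and $Q$ project onto the ranges of $a_+^\dagger$ and $b_-^\dagger$. The third relation says that $PT_1Q=PT_2Q$. Parrott's theorem \cite{Par78} states that, under this condition, there is a contraction $T$ with $PT=PT_1$ and $TQ=T_2Q$. Thus $a_+T=b_+$ and $b_-T^\dagger=a_-$. Consequently
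\begin{gather*}
\Tr[T^\dagger a^\dagger b]=\norm{b_+}_2^2+\norm{a_-}_2^2=o,\\
\norm{aT}_2^2=\norm{b_+}_2^2+\norm{a_-T}_2^2\le o,\qquad
\norm{bT^\dagger}_2^2=\norm{b_+T^\dagger}_2^2+\norm{a_-}_2^2\le o.
\end{gather*}
Take $\Gamma=T^\dagger/o$.
\end{proof}

The second lemma turns pointwise solutions into a polynomial solution. Its constants do not depend on the normed space. It is proved in Appendix~\ref{app:division}.

\begin{lemma}
\label{lem:division}
Let $n\ge2$ and $R\ge1$. Let $\cV$ be a finite-dimensional complex normed space, and let $G(z,\Gamma)\in\C$ be linear in $\Gamma\in\cV$ and a holomorphic polynomial of degree at most two in $z\in\C^n$. Suppose that for every $\zeta\in\C^n$ there is $\Gamma_\zeta\in\cV$ with
\[
G(\zeta,\Gamma_\zeta)=1,\quad
|\nabla_zG(\zeta,\Gamma_\zeta)|\le R,\quad
\norm{\nabla_z^2G(\zeta,\Gamma_\zeta)}_\infty\le R^2,\quad
\norm{\Gamma_\zeta}\le R(1+|\zeta|).
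\]
Then there is a holomorphic polynomial $\Gamma:\C^n\to\cV$ of degree at most $8n$ such that $G(z,\Gamma(z))=1$ for all $z$, and $\norm{\Gamma(z)}\le C^nR^{3n+1}$ for $|z|\le1$.
\end{lemma}

\subsection{Local certificates and gluing}

Fix an integer $M\ge1$; the local certificates will be adapted to caps of radius $1/M$. In this subsection,
\[
n=2d-2,\qquad N=8n+1,\qquad R=\max\Bigl\{1,\frac2{M\sqrt\delta}\Bigr\},\qquad\psi(t)=t+M^2(1-t).
\]
For a center $(p,q)\in\cX$, write $s=\ip pu$, $s'=\ip qv$, $t=|s|^2$, and $t'=|s'|^2$.

\begin{proposition}
\label{prop:local}
Let $B=C^d\delta^{-1}R^{12d}$, with a sufficiently large absolute $C$. For every $(p,q)\in\cX$ and every real $\alpha$, there is a Hermitian matrix polynomial $X_{p,q}$ such that
\begin{gather*}
(tt')^{N+1}\sigma_i-X_{p,q}\in\Sigma_{N+2}\qquad(i=1,2),\\
\Tr X_{p,q}-2\alpha(tt')^{N+1}+\alpha^2B\,\psi(t)^N\psi(t')^N\in\Sigma_{N+2}.
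\end{gather*}
\end{proposition}

\begin{proof}
\emph{Local coordinates.}
Complete $p$ and $q$ to orthonormal bases by vectors $p_j$ and $q_j$, for $1\le j<d$. For $z=(x,y)\in\C^{d-1}\times\C^{d-1}$, set
\[
u_x=p+\frac1M\sum_j\bar x_jp_j,\qquad v_y=q+\frac1M\sum_jy_jq_j,\qquad
G(z,\Gamma)=\Tr\bigl[\Gamma\,a(u_x)^\dagger a(v_y)\bigr].
\]
Both $a(u_x)^\dagger$ and $a(v_y)$ are affine and holomorphic in $z$. Give the matrices $\Gamma$ the norm
\[
\norm\Gamma=\sqrt\delta\,\max\bigl\{\norm{\Gamma a(p)^\dagger}_2,\ \norm{a(q)\Gamma}_2,\ \norm\Gamma_\infty/M\bigr\}.
\]
Since $|u_x|,|v_y|\ge1$, their outputs have overlap at least $\delta$. Let $\Gamma_\zeta$ be given by Lemma~\ref{lem:pointwise} at the point $\zeta$, and put $R_0=1/(M\sqrt\delta)$. Because $\norm{a(u)}_2=|u|$, the linear part of $G(\zeta+(x,y),\Gamma_\zeta)$ is bounded by $R_0(|x|+|y|)$, and its bilinear part by $R_0^2|x||y|$. Also $\norm{\Gamma_\zeta}\le\max\{1+R_0|\zeta|,R_0\}$. So Lemma~\ref{lem:division} applies and gives a polynomial $\Gamma(z)$. The vector
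\[
V(z)=(V_1,V_2)=\bigl(\Gamma(z)a(u_x)^\dagger,\ a(v_y)\Gamma(z)\bigr)
\]
is a holomorphic polynomial of degree at most $N$. On the unit ball it satisfies $|V|^2\le8\delta^{-1}\norm{\Gamma(z)}^2\le B_0:=C^n\delta^{-1}R^{6n+2}$.

\smallskip\noindent\emph{An SOS bound on $V$.}
Expand $V=\sum_{|\nu|\le N}V^{(\nu)}z^\nu$ over multi-indices, and put $m_\nu=|\nu|!/\nu!$. Monomials are orthogonal on the unit sphere of $\C^n$, and $|z^\nu|^2$ has mean $m_\nu^{-1}\binom{n-1+|\nu|}{|\nu|}^{-1}$. Since $6n+2\le12d$, this gives
\[
\sum_\nu|V^{(\nu)}|^2/m_\nu\le2^{n+N}B_0\le B.
\]
By Cauchy--Schwarz, $B\sum_\nu m_\nu|Z_\nu|^2-|\sum_\nu V^{(\nu)}Z_\nu|^2$ is a positive semidefinite Hermitian form in independent variables $Z_\nu$. The polynomial $(1+|x|^2)^N(1+|y|^2)^N$ is a nonnegative combination of terms $|z^\nu|^2$, with coefficient at least $m_\nu$ when $|\nu|\le N$. Hence
\begin{equation}
B(1+|x|^2)^N(1+|y|^2)^N-|V(z)|^2
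\label{eq:hermitian}
\end{equation}
is a sum of squared moduli of holomorphic polynomials of degree at most $N$ in each of $x$ and $y$.

\smallskip\noindent\emph{Returning to $\cX$.}
Substitute $x_j=M\overline{\ip{p_j}u}/\bar s$ and $y_j=M\ip{q_j}v/s'$. Then $u_x=u/s$, $v_y=v/s'$, $t(1+|x|^2)=\psi(t)$, and $t'(1+|y|^2)=\psi(t')$. The functions $\hat\Gamma=(\bar ss')^N\Gamma(z)$ and $\hat V=(\bar ss')^NV(z)$ are polynomials of block degree at most $N$. Write $a=a(u)$, $b=a(v)$, and $\phi=(\bar ss')^{N+1}$. Where $ss'\ne0$, and hence on all of $\cX$,
\[
\Tr[\hat\Gamma a^\dagger b]=\phi,\qquad
\norm{\hat\Gamma a^\dagger}_2^2+\norm{b\hat\Gamma}_2^2=t|\hat V_1|^2+t'|\hat V_2|^2.
\]
Multiply \eqref{eq:hermitian} by $(tt')^N$, and use $1-t,\,1-t'\in\Sigma_1$. This gives
\begin{equation}
B\psi(t)^N\psi(t')^N-\norm{\hat\Gamma a^\dagger}_2^2-\norm{b\hat\Gamma}_2^2\in\Sigma_{N+1}.
\label{eq:norm-sos}
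\end{equation}
With $Z=\alpha\hat\Gamma$, define
\[
X_{p,q}=\bar\phi\,bZa^\dagger+\phi\,aZ^\dagger b^\dagger-aZ^\dagger Za^\dagger-bZZ^\dagger b^\dagger.
\]
The matrix constraints follow from the identities
\begin{align*}
|\phi|^2\sigma_1-X_{p,q}&=(\phi a-bZ)(\phi a-bZ)^\dagger+aZ^\dagger Za^\dagger,\\
|\phi|^2\sigma_2-X_{p,q}&=(\bar\phi b-aZ^\dagger)(\bar\phi b-aZ^\dagger)^\dagger+bZZ^\dagger b^\dagger.
\end{align*}
The scalar constraint follows from \eqref{eq:norm-sos}, because $\Tr X_{p,q}=2\alpha|\phi|^2-\alpha^2(\norm{\hat\Gamma a^\dagger}_2^2+\norm{b\hat\Gamma}_2^2)$.
\end{proof}

\begin{theorem}
\label{thm:guarantee}
There is an absolute constant $c>0$ such that every channel with input dimension $d\ge2$ satisfies
\[
\delta_L(\Phi)\ge\delta(\Phi)\Bigl(c\min\Bigl\{1,\frac{L^2\delta(\Phi)}{d^2}\Bigr\}\Bigr)^{6d}\qquad\text{for all }L\ge17d.
\]
\end{theorem}

\begin{proof}
We may assume $\delta>0$. Take $M=\lfloor L/(17d)\rfloor\ge L/(34d)$. Define polynomials $f$ and $J$ by
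\[
f(\cos^2\vartheta)=\Bigl(\frac{\sin M\vartheta}{M\sin\vartheta}\Bigr)^2,\qquad J=f^{N+d}.
\]
The ratio $\sin M\vartheta/\sin\vartheta$ is an even or odd polynomial of degree $M-1$ in $\cos\vartheta$. So $f(t)$ is the squared modulus of a polynomial of degree $M-1$ in $s,\bar s$. Multiplying the certificates of Proposition~\ref{prop:local} by $J(t)J(t')$ therefore gives certificates of level
\[
(N+d)(M-1)+N+2\le(N+d)M\le17dM\le L.
\]

For a uniformly random unit vector $p$, the variable $1-t$ has density $(d-1)r^{d-2}$ on $[0,1]$, whatever $u$ is. Put
\[
I_0=\E\,[t^{N+1}J(t)],\qquad I_1=\E\,[\psi(t)^NJ(t)].
\]
The pair of functions $J(t)J(t')\cdot\bigl((tt')^{N+1},\ \psi(t)^N\psi(t')^N\bigr)$ depends continuously on $(p,q)$ and lies in a finite-dimensional space. Its mean is the constant pair $(I_0^2,I_1^2)$, which is thus a finite convex combination of its values. Take the same combination of the matrices $J(t)J(t')X_{p,q}$, divide by $I_0^2$, and call the result $X$. Then
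\[
\sigma_i-X\in\Sigma_L,\qquad\Tr X-2\alpha+\alpha^2BI_1^2/I_0^2\in\Sigma_L.
\]
The choice $\alpha=I_0^2/(BI_1^2)$ shows that $\delta_L\ge I_0^2/(BI_1^2)$.

It remains to compare $I_0$ and $I_1$. We have $f(t)\le\min\{1,1/(M^2(1-t))\}$, so $\psi f\le2$ and
\[
I_1\le2^N\E f^d\le2^N\Bigl(M^{-2(d-1)}+(d-1)M^{-2d}\int_{M^{-2}}^\infty\frac{dr}{r^2}\Bigr)=2^Nd\,M^{-2(d-1)}.
\]
Suppose $1-t\le1/(4M^2)$, and write $t=\cos^2\vartheta$ with $0\le\vartheta\le\pi/2$. Then $t\ge3/4$ and $\vartheta\le\pi/(4M)$, so $f(t)\ge8/\pi^2\ge3/4$. Hence
\[
I_0\ge(3/4)^{2N+d+1}(4M^2)^{-(d-1)}.
\]
Thus $I_1/I_0\le C^d$ and $\delta_L\ge C^{-d}\delta R^{-12d}$. Finally, $R^{-2}=\min\{1,M^2\delta/4\}\ge c\min\{1,\theta\}$.
\end{proof}

\subsection{Consequences for the hierarchy}

Let $r(d,\delta,L)$ be the infimum of $\delta_L(\Phi)/\delta$ over all channels with input dimension $d$ and $\delta(\Phi)=\delta$.

\begin{corollary}
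There are absolute constants $c,c',C'>0$ such that, for $d\ge d_0$ and $0<\delta\le\delta_0$:
\begin{enumerate}
\item[(i)] $r(d,\delta,L)=0$ if $L\le cd$;
\item[(ii)] $\theta^{12d}\le r(d,\delta,L)\le\theta^{cd/2}$ if $17d\le L\le c'd/\sqrt\delta$;
\item[(iii)] $r(d,\delta,L)\ge1/2$ if $L\ge C'd/\sqrt\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is in Theorem~\ref{thm:limit}. For (ii), choose $c'$ so small that $\theta\le(c')^2$ implies $c\theta\ge\theta^2$ in Theorem~\ref{thm:guarantee} and $C\theta\le\sqrt\theta$ in Theorem~\ref{thm:limit}. Part (iii) follows from \eqref{eq:TT} with $C'=\sqrt{8c_1}$.
\end{proof}

\begin{corollary}
\label{cor:additive}
There are absolute constants $c,C,d_1>0$ such that, for all $k\ge2$, $d\ge d_1+2k$, and $L\ge1$,
\[
\frac ck\min\Bigl\{1,\frac{d^2}{L^2}\Bigr\}\le\sup_\Phi\bigl(U_L(\Phi,k)-\Psucc(\Phi,k)\bigr)\le C\min\Bigl\{1,\frac{d^2}{L^2}\Bigr\}.
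\]
The supremum is over channels with input dimension $d$ and arbitrary output dimension.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:TT} and $U_L\le1$. For the lower bound, apply Theorem~\ref{thm:limit} in dimension $d'=d-k+2\ge d/2$, with $\delta=\min\{\delta_0,(d')^2/(2CL^2)\}$ and $C$ as in that theorem. For large $d_1$ this gives $\delta_L(\Phi)\le\delta/2$, that is, $U_L(\Phi,2)-\Psucc(\Phi,2)\ge\delta/4$. Let $\Phi'$ be the direct sum of $\Phi$ and a noiseless classical channel on $k-2$ symbols.

By convexity, some optimal code for $\Phi'$ sends each message either through $\Phi$ or as one symbol. Two of the $k$ messages must then both use $\Phi$ or share a symbol. Hence
\[
k\Psucc(\Phi',k)\le k-2+2\Psucc(\Phi,2).
\]
Now let $(\gamma,Y)$ be feasible for $U_L(\Phi',k)$. Fix the last $k-2$ inputs to the symbols, and restrict the first two to the input space of $\Phi$. Let $Y_0$ be the block of $Y$ on the output space of $\Phi$. Each of the other $k-2$ diagonal entries of $Y$ lies in $1/k+\Sigma_L$. So $\bigl((k\gamma-k+2)/2,\ kY_0/2\bigr)$ is feasible for $U_L(\Phi,2)$, and
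\[
kU_L(\Phi',k)\ge k-2+2U_L(\Phi,2).
\]
Subtracting gives $U_L(\Phi',k)-\Psucc(\Phi',k)\ge\delta/(2k)$.
\end{proof}

\begin{thebibliography}{DFKR25}
\small
\bibitem[And03]{And03} M. Andersson. Integral representation with weights I. \emph{Math. Ann.} 326, 2003.
\bibitem[BS24]{BS24} L. Baldi and L. Slot. Degree bounds for Putinar's Positivstellensatz on the hypercube. \emph{SIAM J. Appl. Algebra Geom.} 8, 2024.
\bibitem[BY91]{BY91} C. A. Berenstein and A. Yger. Effective Bezout identities in $\mathbb Q[z_1,\dots,z_n]$. \emph{Acta Math.} 166, 1991.
\bibitem[Ber83]{Ber83} B. Berndtsson. A formula for interpolation and division in $\C^n$. \emph{Math. Ann.} 263, 1983.
\bibitem[B+26]{B+26} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.
\bibitem[CL26]{CL26} H.-C. Cheng and P.-C. Liu. Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics. arXiv:2606.06246.
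\bibitem[DFKR25]{DFKR25} I. Delsol, O. Fawzi, J. Kochanowski, and A. Ramachandran. Computational aspects of the trace norm contraction coefficient. arXiv:2507.16737.
\bibitem[DJL24]{DJL24} H. Derksen, N. Johnston, and B. Lovitz. X-arability of mixed quantum states. arXiv:2409.18948.
\bibitem[FF21]{FF21} K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Math. Program.} 190, 2021.
\bibitem[Gri01]{Gri01} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.} 259, 2001.
\bibitem[HNW19]{HNW19} A. W. Harrow, A. Natarajan, and X. Wu. Limitations of semidefinite programs for separable states and entangled games. \emph{Comm. Math. Phys.} 366, 2019.
\bibitem[JWX26]{JWX26} F. Granha Jeronimo, P. Wu, and H. Xu. An argmax principle for sum-of-squares relaxations on the sphere. arXiv:2608.02594.
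\bibitem[JLV22]{JLV22} N. Johnston, B. Lovitz, and A. Vijayaraghavan. A complete hierarchy of linear systems for certifying quantum entanglement of subspaces. arXiv:2210.16389.
\bibitem[NOP09]{NOP09} M. Navascu\'es, M. Owari, and M. B. Plenio. The power of symmetric extensions for entanglement detection. \emph{Phys. Rev. A} 80, 052306, 2009.
\bibitem[Par78]{Par78} S. Parrott. On a quotient norm and the Sz.-Nagy--Foia\c s lifting theorem. \emph{J. Funct. Anal.} 30, 1978.
\bibitem[Sch08]{Sch08} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.
\bibitem[Sko72]{Sko72} H. Skoda. Application des techniques $L^2$ \`a la th\'eorie des id\'eaux d'une alg\`ebre de fonctions holomorphes avec poids. \emph{Ann. Sci. \'Ecole Norm. Sup.} 5, 1972.
\bibitem[Ste96]{Ste96} G. Stengle. Complexity estimates for the Schm\"udgen Positivstellensatz. \emph{J. Complexity} 12, 1996.
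\bibitem[TT26]{TT26} H. Ta and H. A. Tran. A sum-of-squares hierarchy with quadratic convergence for quantum channel coding. arXiv:2609.09629.
\bibitem[ZB26]{ZB26} J. A. Zeiss and M. Berta. The power of PPT in quantum de Finetti theorems. arXiv:2612.25029.
\bibitem[ZG26]{ZG26} Zhao and Gan. arXiv:2610.26976, Section 10, as described in \cite{ZB26}.
\end{thebibliography}

\appendix

\section{Parity systems with bounded occurrence}
\label{app:xor}

\begin{proof}[Proof of Lemma~\ref{lem:xor}]
Draw $m=10n$ clauses independently and uniformly. The theorem of Grigoriev and Schoenebeck \cite{Gri01,Sch08} gives a constant $c_0>0$ for which the following holds with probability $1-o(1)$. There is a linear functional $\pE$ on functions of degree at most $2\lfloor c_0n\rfloor$ on the cube such that $\pE1=1$, $\pE f^2\ge0$ for $\deg f\le c_0n$, and $\pE[\xi_i\xi_j\xi_l]=b$ for every clause.

Positivity on $(\xi^S\pm\xi^T)^2$ shows that all moments of $\pE$ have absolute value at most one. Extend $\pE$ by zero on multilinear monomials of higher degree. By Cauchy--Schwarz and Parseval, $|\pE f|\le\sum_S|\hat f(S)|\le2^{n/2}\max|f|$.

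By Hoeffding's inequality, every assignment violates at least $m/4$ clauses, except with probability $2^n\ee^{-m/8}=o(1)$. A given clause shares a variable with at most $9m/n=90$ others in expectation, and so with more than $1440$ others with probability at most $1/16$. With probability at least $1/2$, there are at most $m/8$ such clauses. Choose an outcome with all three properties and delete these clauses. Each variable then occurs at most $1441$ times, each assignment violates at least $m/8\ge n$ clauses, and $\pE$ retains its properties.
\end{proof}

\section{The division estimate}
\label{app:division}

\begin{proof}[Proof of Lemma~\ref{lem:division}]
The admissible choices of $\Gamma_\zeta$ form nonempty compact sets, locally bounded in $\zeta$ and with closed graph. By the Kuratowski--Ryll-Nardzewski selection theorem, we may take $\zeta\mapsto\Gamma_\zeta$ to be Borel measurable. Fix $|z|\le1$, and write
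\[
\jb\zeta=(1+|\zeta|^2)^{1/2},\qquad\varrho=1+R|z-\zeta|\le3R\jb\zeta.
\]

\noindent\textbf{Smoothing.}
Let $\xi$ be a standard complex Gaussian vector in $\C^n$. Put $h=1/(4R\sqrt n)$, $w=\zeta+h\xi$, and $\widetilde\Gamma(\zeta)=\E\,\Gamma_w$. This function is smooth, and
\[
\partial\widetilde\Gamma/\partial\bar\zeta_j=h^{-1}\E[\xi_j\Gamma_w].
\]
We bound such derivatives by Bessel's inequality $\sum_j|\E[\xi_jF]|^2\le\E|F|^2$, valid for random vectors $F$ in a Euclidean space.

The variable $s=Rh|\xi|$ satisfies $\E s^2=1/16$ and $\E s^4\le1/128$. Taylor expansion at $w$ gives
\begin{equation}
|G(\zeta,\Gamma_w)-1|\le s+s^2/2,\qquad
\bigl|\nabla G\bigl(\tfrac{z+\zeta}2,\Gamma_w\bigr)\bigr|\le R(\varrho+s),
\label{eq:taylor}
\end{equation}
where $\nabla$ acts on the first argument. The right-hand sides have $L^2$ norms at most $1/2$ and $2R\varrho$, respectively. So $\lambda(\zeta)=G(\zeta,\widetilde\Gamma(\zeta))$ satisfies $|\lambda|\ge1/2$. Since $G$ is holomorphic and $\E\xi=0$, Bessel's inequality gives $|\bar\partial\lambda|\le1/(2h)$. Define
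\[
\Gamma^\circ(\zeta)=\widetilde\Gamma(\zeta)/\lambda(\zeta),\qquad
Q=\nabla G\bigl(\tfrac{z+\zeta}2,\Gamma^\circ(\zeta)\bigr),\qquad
A=\bigl(\partial Q_j/\partial\bar\zeta_l\bigr)_{j,l}.
\]
Both $Q$ and $A$ are affine in $z$. Because $G$ is quadratic and $G(\zeta,\Gamma^\circ(\zeta))=1$,
\[
g:=G(z,\Gamma^\circ(\zeta))=1+Q\cdot(z-\zeta),
\]
where the dot denotes the bilinear product. From \eqref{eq:taylor}, Bessel's inequality, and the product rule,
\begin{equation}
|Q|\le4R\varrho,\qquad|g|\le4\varrho^2,\qquad
\norm A_2\le\frac{8R\varrho}h=32\sqrt n\,R^2\varrho,\qquad
\norm{\Gamma^\circ(\zeta)}\le CR\jb\zeta.
\label{eq:bounds}
\end{equation}

\medskip\noindent\textbf{The integral formula.}
We follow \cite{Ber83,And03}. Put $Q^0=\bar\zeta/\jb\zeta^2$, and define $A^0$ from $Q^0$ as $A$ was defined from $Q$. Then
\[
g_0:=1+Q^0\cdot(z-\zeta)=\frac{1+\bar\zeta\cdot z}{\jb\zeta^2},\quad
|g_0|\le\frac{\sqrt2}{\jb\zeta},\quad
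\norm{A^0}_\infty\le\jb\zeta^{-2},\quad
\det A^0=\jb\zeta^{-2n-2}.
\]
Let $\iota$ be contraction with the holomorphic vector field $\sum_j(z_j-\zeta_j)\partial/\partial\zeta_j$. The operator $D=\iota+\bar\partial$ is an antiderivation with $D^2=0$. For $\mathsf q=\sum_jQ_j\,d\zeta_j$ and $\mathsf q_0=\sum_jQ^0_j\,d\zeta_j$, the even forms
\[
\omega=1+D\mathsf q=g+\bar\partial\mathsf q,\qquad\omega_0=1+D\mathsf q_0=g_0+\bar\partial\mathsf q_0
\]
are $D$-closed. With $m=7n$, it follows that
\[
\omega_0^m\omega^{n+1}-\omega_0^m=D\Bigl(\omega_0^m\,\mathsf q\sum_{j=0}^n\omega^j\Bigr).
\]
The $(n,n)$-component of the right side is the exterior derivative of the $(n,n-1)$-component of the form in parentheses. By \eqref{eq:bounds}, the coefficients of that form and of the left side are $O(\jb\zeta^{2n+2-m})$, and $m>4n+2$. Stokes' theorem therefore gives $\int\omega_0^m\omega^{n+1}=\int\omega_0^m$.

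Write $\det(A^0+tA)=\sum_jD_jt^j$, let $(m)_j$ denote the falling factorial, and let $dV$ be Lebesgue measure on $\C^n$. In coordinates, the last identity reads
\[
\int\sum_{j=0}^n(m)_{n-j}(n+1)_j\,g_0^{m-n+j}g^{n+1-j}D_j\,dV
=(m)_n\int\frac{(1+\bar\zeta\cdot z)^{m-n}}{\jb\zeta^{2m+2}}\,dV=\pi^n.
\]
For the last equality, averaging over the phase of $\zeta$ replaces the numerator by $1$, and $\int\jb\zeta^{-2m-2}dV=\pi^n(m-n)!/m!$. Every term on the left contains a factor $g$. Set
\[
K(\zeta,z)=\pi^{-n}\sum_{j=0}^n(m)_{n-j}(n+1)_j\,g_0^{m-n+j}g^{n-j}D_j,\qquad
\Gamma(z)=\int K(\zeta,z)\,\Gamma^\circ(\zeta)\,dV.
\]
Then $G(z,\Gamma(z))=\int Kg\,dV=1$. The $j$th term of $K$ is a holomorphic polynomial in $z$ of degree at most $(m-n+j)+2(n-j)+j=8n$.

\medskip\noindent\textbf{The norm bound.}
For $|t|=(32R^2\varrho)^{-1}$, the bounds above give $\norm{A^0+tA}_2\le2\sqrt n$. The arithmetic--geometric mean inequality for squared singular values then gives $|\det(A^0+tA)|\le2^n$. By Cauchy's estimate, $|D_j|\le2^n(32R^2\varrho)^j$, and so
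\[
|g^{n-j}D_j|\le C^nR^{2j}\varrho^{2n-j}\le C^nR^{3n}\jb\zeta^{2n}.
\]
Also $(m)_{n-j}(n+1)_j\le m^n$ and $|g_0|^{m-n+j}\le2^{m/2}\jb\zeta^{-6n}$. Since $4n-1\ge2n+2$ for $n\ge2$,
\[
\norm{\Gamma(z)}\le C^nm^nR^{3n+1}\,\pi^{-n}\int\jb\zeta^{-2n-2}\,dV
=C^nR^{3n+1}\frac{m^n}{n!}\le(7\ee C)^nR^{3n+1}.
\]
The integrable majorant is uniform over $|z|\le1$, so we may integrate coefficient by coefficient. Thus $\Gamma$ is a polynomial of degree at most $8n$, and the identity $G(z,\Gamma(z))=1$ extends from the unit ball to all of $\C^n$.
\end{proof}

\end{document}
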